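\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\frakL}{\mathfrak{L}}
\newcommand{\frakM}{\mathfrak{M}}
\newcommand{\pat}{\boldsymbol{\eta}}
\newcommand{\cs}{c_{\mathrm{sc}}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\diag}{diag}

\title[Sharp bounds on networks for sparse linear systems]{Sharp complexity bounds on ReLU networks for sparse positive definite linear systems}
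\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study ReLU networks that receive a sparse symmetric positive definite $n\times n$ matrix and a right-hand side and return the solution up to a normalized error $\epsilon$. For matrices with $\eta$ entries, at most $\Delta$ of them per row, and condition number at most $\kappa$, we construct networks with $\calO(\sqrt\kappa\log(1/\epsilon)\log\Delta)$ layers and $\calO(\eta)$ weights per layer. The previous bound, due to D\"orich, Maier, and Ullmer, has $\log(n\kappa/\epsilon)$ in place of $\log\Delta$. For bounded $\Delta$, our networks are thus only a constant factor larger than the usual operation count of the conjugate gradient method, and their depth does not depend on $n$. Both depth and size are optimal in the worst case among networks of bounded fan-in. The size is optimal among all networks if $\kappa$ and $\Delta$ are bounded. We also treat the case where the sparsity pattern is part of the input.
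\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the size of a feed-forward ReLU network that solves
\begin{equation}\label{eq:system}
Ax=r
\end{equation}
approximately, where both the sparse symmetric positive definite matrix $A\in\R^{n\times n}$ and the vector $r\in\R^n$ are inputs. If $A$ has $\eta$ entries and condition number at most $\kappa$, the conjugate gradient (cg) method reaches accuracy $\epsilon$ in $m\sim\sqrt\kappa\log(1/\epsilon)$ steps, that is, with $\calO(m\eta)$ arithmetic operations. A ReLU network is piecewise affine and cannot multiply two of its inputs exactly. We ask how much this restriction costs.

A single product can be approximated to accuracy $\delta$ with $\calO(\log(1/\delta))$ weights \cite{Yar17}. Together with the network calculus of \cite{PetV18}, this led to networks for matrix inversion whose size is cubic in $n$ up to logarithms \cite{KutPRS22}; the exponent was lowered to $\log_2 7$ in \cite{RomBP26}. For sparse systems, D\"orich, Maier, and Ullmer \cite{DMU26} emulate a cg-type iteration with
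\[
\calO\bigl(m\eta\,(\log(1/\epsilon)+\log n+\log m)\bigr)
\]
weights. This is the closest earlier work and, as far as we know, the best available bound for general sparsity patterns. The last factor is the price of computing every product separately and to full precision.

We replace this factor by $\log\Delta$, where $\Delta$ bounds the number of entries per row. For finite element and finite difference matrices it is therefore a constant. The same improvement holds for the depth, and we prove matching lower bounds. We further show that the factor $\log n$ suffices when the sparsity pattern is only supplied with the input. This case is raised in \cite[Sec.~7]{DMU26}, where the construction considered for it is too large for the bounds of that paper.

Our networks do not compute the products $A_{ij}x^k_j$ with the iterates $x^k$ from scratch. Each matrix entry has a small memory from which its next product is extrapolated and then corrected. The remaining error is a small multiple of the third differences of the iterates, and Nesterov's method \cite{Nes83} tolerates such errors regardless of $\kappa$. The main difficulty is that the resolution of each coordinate has to move up and down with the data, while the network is continuous and may spend only a constant number of weights on each move.

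Several known ideas enter the construction. Updating a product digit by digit is the principle of on-line arithmetic \cite{TriE77}, which is studied for the base $(3+\sqrt5)/2$ that we use in \cite{FroPPS16}. Our grids are model sets in the sense of Meyer \cite{Mey72}. Medians over shifted grids are a standard way to hide the discontinuities of rounding \cite{LuSYZ21,Sie23}. Quantizers with a moving resolution appear in control theory \cite{BroL00}, accelerated methods with differentially quantized gradients in \cite{LinKH20}, and control-theoretic robustness analyses of such methods in \cite{LesRP16}. The new ingredients are a multiplier that combines these ideas within a ReLU network and a local rule for choosing its resolution. Regarding optimality, it is known that the order $m$ is necessary for the number of matrix-vector products, see \cite{DerEM26} and the references therein. Such results do not apply to networks, which have access to the entries of $A$.

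\subsection*{Outline of the paper}
Section~\ref{sec:notation} fixes the setting and recalls the result of \cite{DMU26}. Section~\ref{sec:results} contains the main theorems and their consequences for finite elements. The multiplier is built in Section~\ref{sec:prelim}. The upper bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:variable} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:ext} lists open questions.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\log$ for $\log_2$, and $\one=(1,\dots,1)^\top$. Absolute values, maxima, medians, and inequalities of vectors are meant componentwise. The constants $C,c_0>0$ and those hidden in $\calO(\cdot)$ are absolute unless stated otherwise, and they may change from line to line.

A sparsity pattern is a list $\pat=(\pat_1,\dots,\pat_n)$ of subsets of $\{1,\dots,n\}$, and $\mathcal S^{\pat}$ is the set of matrices with $A_{ij}=0$ for $j\notin\pat_i$. We put
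\[
\eta=\sum_{i=1}^n|\pat_i|,\qquad \Delta=\max\bigl\{2,\max_i|\pat_i|\bigr\}.
\]
A matrix in $\mathcal S^{\pat}$ is passed to a network as the vector of its $\eta$ admissible entries. For $0<\lambda<\Lambda$, let $\Sigma^{\lambda,\Lambda}$ be the set of symmetric matrices with spectrum in $[\lambda,\Lambda]$, and let $\kappa=\Lambda/\lambda$. Since only such matrices occur, we may assume that the pattern is symmetric and contains the diagonal. We assume $\kappa\ge2$ throughout, which can be arranged by enlarging $\Lambda$.

\begin{definition}
A network $\Phi=[(W_1,b_1),\dots,(W_L,b_L)]$ maps $\mathrm x_0$ to $W_L\mathrm x_{L-1}+b_L$, where $\mathrm x_\ell=\varrho(W_\ell\mathrm x_{\ell-1}+b_\ell)$ for $1\le\ell<L$ and $\varrho(t)=\max\{0,t\}$. Let $M_\ell$ be the number of non-zero entries of $W_\ell$ and $b_\ell$. The network has $\frakL(\Phi)=L$ layers and $\frakM(\Phi)=\sum_\ell M_\ell$ weights. Its \emph{fan-in} is the largest number of non-zero entries in a row of any $W_\ell$.
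\end{definition}

This is the model of \cite{DMU26}; in particular, there are no skip connections. Given $\epsilon\in(0,1)$ and $\cs\ge1$, we call $\Phi$ an \emph{$\epsilon$-solver} if
\[
\|A^{-1}r-\Phi(A,r)\|\le\epsilon\qquad\text{for all }A\in\mathcal S^{\pat}\cap\Sigma^{\lambda,\Lambda}\text{ and }\|r\|\le\cs\lambda .
\]
All bounds are expressed through
\begin{equation}\label{eq:m}
m=\sqrt\kappa\,\log(4\cs/\epsilon).
\end{equation}
Rescaling the first and the last layer replaces $(\lambda,\Lambda,\cs,\epsilon)$ by $(t\lambda,t\Lambda,1,\epsilon/\cs)$ for any $t>0$ and changes neither $m$ nor the size of the network. We call the problem \emph{normalized} if $\Lambda=\cs=1$.

For $\kappa\ge2$, the iteration number $m_{\mathrm{cg}}$ of \cite{DMU26} agrees with $m$ up to absolute constants. The stronger of the two main theorems there reads as follows.

\begin{theorem}[{\cite[Thm.~3.2]{DMU26}}]\label{thm:old}
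For $\cs\in[1,\kappa]$ there is an $\epsilon$-solver $\Phi^{\mathrm{cg}}$ with
\begin{itemize}
\item[(i)] $\frakL(\Phi^{\mathrm{cg}})\le Cm\,\bigl(\log(1/\epsilon)+\log n+\log m\bigr)$,
\item[(ii)] $\frakM(\Phi^{\mathrm{cg}})\le Cm\eta\,\bigl(\log(1/\epsilon)+\log n+\log m\bigr)$.
\end{itemize}
\end{theorem}

It serves only for comparison and is not used in the proofs.

\section{Main results}\label{sec:results}

\subsection{Abstract results}

\subsubsection*{Upper bounds}
Our main theorem holds for every sparsity pattern.

\begin{theorem}[Approximation via on-line multiplication]\label{thm:main}
Let $\kappa\ge2$, $\epsilon\in(0,1)$, and $\cs\ge1$. For every pattern $\pat$ there is an $\epsilon$-solver $\Phi$ with fan-in at most $C$ and
\begin{itemize}
\item[(i)] $\frakL(\Phi)\le Cm\log\Delta$,
\item[(ii)] $\frakM(\Phi)\le Cm\eta\log\Delta$.
\end{itemize}
For the normalized problem, all weights have modulus at most $(n\kappa/\epsilon)^C$.
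\end{theorem}

The proof is given in Section~\ref{sec:upper}. Since $\Delta\le\max\{2,n\}$, the order of these bounds never exceeds that of Theorem~\ref{thm:old}. The terms $\log(1/\epsilon)$ and $\log m$ are removed for all patterns, and $\log n$ is reduced to $\log\Delta$. If we keep $\log n$, a single network can serve all patterns.

\begin{theorem}[Variable sparsity patterns]\label{thm:variable}
Let $\kappa,\epsilon,\cs$ be as above and $n\le\eta\le n^2$. There is a network $\Phi^{\mathrm{var}}$ with
\begin{itemize}
\item[(i)] $\frakL(\Phi^{\mathrm{var}})\le Cm\log(2n)$,
\item[(ii)] $\frakM(\Phi^{\mathrm{var}})\le Cm\eta\log(2n)$,
\end{itemize}
and the following property. Let $A\in\Sigma^{\lambda,\Lambda}$ vanish outside the distinct positions $(i_e,j_e)$, $e=1,\dots,\eta$, and let $\|r\|\le\cs\lambda$. Given $r$ and the triples $(i_e,j_e,A_{i_ej_e})$, the network returns $A^{-1}r$ up to an error of at most $\epsilon$.
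\end{theorem}

The proof is given in Section~\ref{sec:variable}.

\subsubsection*{Lower bounds}
The first lower bound makes no assumption on the network.

\begin{theorem}[Arbitrary networks]\label{thm:lower1}
Let $\kappa\ge2$. For every pattern, every $\epsilon$-solver satisfies
\[
\frakM(\Phi)\ge\frac n2\log\Bigl(\frac{\cs}{1100\,\epsilon}\Bigr).
\]
\end{theorem}

The second one shows that, for bounded fan-in, every factor in Theorem~\ref{thm:main} is necessary, including $\log\Delta$.

\begin{theorem}[Bounded fan-in]\label{thm:lower2}
Let $\kappa\ge64$, $\epsilon/\cs\le e^{-36}$, and $\Delta_0\ge8$. There are a dimension $n$ and a pattern with $\Delta\le\Delta_0$ such that, for all $F\ge2$, every $\epsilon$-solver with fan-in at most $F$ satisfies
\begin{itemize}
\item[(i)] $\frakL(\Phi)\ge c_0\,m\log\Delta_0/\log F$,
\item[(ii)] $\frakM(\Phi)\ge c_0\,m\eta\log\Delta_0/\log F$.
\end{itemize}
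\end{theorem}

Both theorems are proved in Section~\ref{sec:lower}, and both allow arbitrary real weights.

\begin{remark}
Theorem~\ref{thm:lower2} is a worst-case statement over dimensions and patterns. Its pattern has a dimension exponential in $m$ and does not come from a mesh. We do not claim that the factor $\sqrt\kappa$ is necessary for each individual pattern, or for networks of unrestricted fan-in.
\end{remark}

\subsection{Application to finite element methods}

Consider elements of fixed degree on shape-regular, quasi-uniform meshes of width $h$ in $d$ dimensions, so that $n\sim h^{-d}$, $\Delta=\calO(1)$, and $\eta=\calO(n)$. Here the constants may depend on the differential operator and on the discretization.

\subsubsection*{Stiffness matrices}
For second-order elliptic problems we have $\kappa\sim n^{2/d}$. If $\cs/\epsilon$ grows like a power of $n$, Theorem~\ref{thm:main} gives $\calO(n^{1/d}\log n)$ layers and $\calO(n^{1+1/d}\log n)$ weights. Theorem~\ref{thm:old} has $\log^2n$ in both places. At that larger cost, Theorem~\ref{thm:variable} provides one network for all such meshes with $n$ unknowns.

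\subsubsection*{Mass matrices and time stepping}
For mass matrices, and for implicit Euler steps of length $\calO(h^2)$ for the heat equation, $\kappa$ is bounded. Let $\cs=1$ and $\epsilon\le10^{-4}$. By Theorems~\ref{thm:main} and~\ref{thm:lower1}, the smallest $\epsilon$-solver for the corresponding class $\mathcal S^{\pat}\cap\Sigma^{\lambda,\Lambda}$ has exactly the order
\[
n\log(1/\epsilon)
\]
of weights, uniformly in $n$ and $\epsilon$. This is attained with $\calO(\log(1/\epsilon))$ layers on every mesh. Theorem~\ref{thm:old} needs an additional factor $\log(n/\epsilon)$ in both quantities.

\section{Preliminaries for the proofs}\label{sec:prelim}

We say that a network has \emph{cost} $(L,w)$ if it has $\calO(L)$ layers, $\calO(w)$ weights in each layer, and fan-in $\calO(1)$. Networks are composed and run in parallel as in \cite{PetV18}: a value $t$ is handed over, or carried through a layer, as the pair $(\varrho(t),\varrho(-t))$. Depths then add under composition, weights per layer add under parallelization, and each stored value takes $\calO(1)$ weights per layer. Affine combinations, maxima, minima, and medians of a bounded number of values are realized exactly at cost $(1,1)$.

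For a sequence $(X_k)$, let $\nabla^3X_k=X_k-3X_{k-1}+3X_{k-2}-X_{k-3}$. The aim of this section is the following building block. Its point is that the cost of one step depends neither on the precision $p$ nor on the range $R$.

\begin{theorem}[On-line multiplication]\label{thm:online}
Let $b,p\ge1$ be integers and $R\ge2$. There are networks $\Phi^{\mathrm{init}}$ of cost $(p,1)$ and $\Phi^{\mathrm{step}}$ of cost $(b,1)$, with weights bounded by $(2^{b+p}R)^C$, such that the following holds. For all $|a|\le1$ and $u\in[R^{-1},R]$ there is a number $\ta$, depending on the inputs only through $(a,u)$, with $|\ta-a|\le5\cdot2^{-p}$. Let $X_k=0$ and $S_k=u$ for $k\le0$, and suppose that
\begin{equation}\label{eq:stream}
|X_k|\le R,\quad R^{-1}\le S_k\le R,\quad |\nabla^3X_k|\le S_k,\quad 2^{-b}\le S_k/S_{k-1}\le2^b
\end{equation}
for $1\le k\le k_0$. Then the recursion
\[
Z_0=\Phi^{\mathrm{init}}(a,u),\qquad (Z_k,Y_k)=\Phi^{\mathrm{step}}(Z_{k-1},X_k,S_k),
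\]
whose memory $Z_k$ has $\calO(1)$ components, satisfies
\[
|Y_k-\ta X_k|\le5\cdot2^{-b}\,|\ta|\,S_k\qquad\text{for }1\le k\le k_0 .
\]
\end{theorem}

The proof closes this section. We begin with an exact case distinction.

\begin{lemma}[Selection]\label{lem:sel}
For $\Omega>0$ let
\[
\sel(t;y,z)=z+\varrho\bigl(y-z-\Omega\varrho(-t)\bigr)-\varrho\bigl(z-y-\Omega\varrho(-t)\bigr).
\]
This map has cost $(1,1)$. It equals $y$ if $t\ge0$, and it equals $z$ if $\Omega t\le-|y-z|$.
\end{lemma}

\begin{proof}
If $t\ge0$, the last two terms add up to $y-z$. If $\Omega t\le-|y-z|$, both vanish.
\end{proof}

Next we introduce the grids. Let $\beta=(3+\sqrt5)/2$, so that $\beta+\beta^{-1}=3$, $\beta^2<7$, and $\beta^3>14$. The ring $\Z[\beta]=\Z+\Z\beta$ contains all integer powers of $\beta$ but not $1/2$. It has the automorphism $(i+j\beta)^*=i+j\beta^{-1}$. The pairs $(g,g^*)$ form a lattice in $\R^2$, and
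\begin{equation}\label{eq:norm}
|g|\,|g^*|\ge1\qquad\text{for }0\ne g\in\Z[\beta],
\end{equation}
because $gg^*$ is a non-zero integer. Put
\[
\Gamma=\{g\in\Z[\beta]:|g^*|<1/2\}.
\]
For each $j\in\Z$ there is exactly one $i$ with $g=i+j\beta\in\Gamma$, and then $g=j\sqrt5+g^*$. Hence the gaps between consecutive points of $\Gamma$ lie in $(1,4)$. If $h$ is an integer power of $\beta$, then $h^*=1/h$ and
\begin{equation}\label{eq:window}
h\Gamma=\{g\in\Z[\beta]:|g^*|<h^*/2\}.
\end{equation}
This identity is the reason for our choice. To coarsen a dyadic grid, one has to know the last digits of a grid point. Here, membership in a grid of any resolution is decided by comparisons with the single number $g^*$, which is additive in $g$.

\begin{definition}[Labels and states]
Let $x\in\R$, $\sigma>0$, and $l\in\{0,\dots,18\}$. The $l$th \emph{label} of $(x,\sigma)$ is the pair $(g_l,h_l)$ given by
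\[
h_l=\beta^{\lfloor\log_\beta\sigma-l/19\rfloor},\qquad g_l=\max\{g\in h_l\Gamma: g\le x-lh_l/19\}.
\]
The index $l$ is \emph{regular} for $(x,\sigma)$ if
\[
\operatorname{dist}(\log_\beta\sigma-l/19,\Z)\ge1/38\quad\text{and}\quad\operatorname{dist}(x/h_l-l/19,\Gamma)\ge1/38 .
\]
Given parameters $u>0$ and $v\in\R$, we encode $g\in\Z[\beta]$ by $[g]=(ug,g^*,vg)\in\R^3$. A \emph{state} for $(x,\sigma)$ consists of the numbers $ux$ and $u\sigma$ and of $19$ blocks in $\R^6$, such that the $l$th block equals $([g_l],[h_l])$ for every regular $l$. The remaining blocks are arbitrary.
\end{definition}

For fixed $c\in\Z[\beta]$, the code $[g+ch]$ is a linear function of $[g]$ and $[h]$ whose coefficients do not depend on $u$ and $v$. The definition also gives
\begin{equation}\label{eq:label}
\sigma/7<h_l\le\sigma,\qquad|g_l-x|\le5\sigma,\qquad|g_l^*|<1/(2h_l).
\end{equation}

\begin{lemma}[Read-out]\label{lem:read}
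At most three indices are not regular for $(x,\sigma)$. For every state, the median of the third entries of its $19$ blocks differs from $vx$ by at most $5|v|\sigma$.
\end{lemma}

\begin{proof}
Suppose that the points of a set have mutual distances at least $1$, and let $y\in\R$. Then at most one of the numbers $y-l/19$ is closer than $1/38$ to the set, since otherwise two of its points would have a distance in $(0,1)$. Thus the first regularity condition fails for at most one $l$. The numbers $h_l$ take at most two values, and for each value the second condition fails for at most one $l$. By \eqref{eq:label}, at least $16$ of the $19$ third entries are within $5|v|\sigma$ of $vx$, and so is their median.
\end{proof}

Labels depend only on the current pair $(x,\sigma)$ and not on its history. This lets us repair the arbitrary blocks in every step.

\begin{lemma}[Transition]\label{lem:trans}
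Let $\bar R\ge2$. There is a network of cost $(1,1)$ with weights of modulus $\calO(\bar R^4)$ that receives states for $(x_1,\sigma)$, $(x_2,\sigma)$, $(x_3,\sigma)$ and the numbers $ux$, $u\sigma'$, and returns a state for $(x,\sigma')$, provided that
\[
|x-3x_1+3x_2-x_3|\le\sigma,\qquad\sigma/2\le\sigma'\le2\sigma,\qquad u^{\pm1},\ \sigma^{\pm1},\ |v|,\ |x|\le\bar R .
\]
All four states have the same parameters $(u,v)$, on which the network does not depend.
\end{lemma}

\begin{proof}
Call an index $i$ \emph{good} if it is regular for all three input pairs. By Lemma~\ref{lem:read}, at least $10$ of the $19$ indices are good. For every pair $(i,l)$ we build a subnetwork that reads the $i$th input blocks together with $ux$ and $u\sigma'$. It returns the code of the $l$th label $(g',h')$ of $(x,\sigma')$ whenever $i$ is good and $l$ is regular for $(x,\sigma')$. The $l$th output block is the componentwise median over $i$. For regular $l$, a majority of the arguments of this median is exactly right, and hence so is the median.

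Let therefore $i$ be good and $l$ regular. The $i$th labels of the inputs have the form $(g^{(1)},h)$, $(g^{(2)},h)$, $(g^{(3)},h)$ with a common $h$. The code of $\bar g=3g^{(1)}-3g^{(2)}+g^{(3)}$ is linear in the input, and \eqref{eq:label} yields
\[
|\bar g-x|\le36\sigma,\qquad|\bar g^*|\le7/(2h),\qquad1/14\le h'/h\le14 .
\]
It follows that $h'=\beta^jh$ for some $|j|\le2$, that $|g'-\bar g|\le46\sigma\le322h$, and that $|(g'-\bar g)^*|\le11/h$. Thus $g'=\bar g+ch$ for some $c$ in the fixed finite set
\[
\calC=\{c\in\Z[\beta]:|c|\le322,\ |c^*|\le11\}.
\]

To find $[h']$, start with $[\beta^{-2}h]$ and, for $j=-1,\dots,2$, overwrite it by $[\beta^jh]$ if
\[
t_j=\beta^{-l/19}u\sigma'-\beta^juh\ge0 .
\]
To find $[g']$, start with $0$, run through $c\in\calC$ in increasing order, and overwrite the current value by $[\bar g+ch]$ if $t'_c=\min\{t_c^+,t_c^-,t_c^0\}\ge0$, where
\[
t_c^\pm=(h')^*\pm2(\bar g+ch)^*,\qquad t_c^0=ux-\tfrac l{19}uh'-u(\bar g+ch).
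\]
The quantities $t_j,t_c^\pm,t_c^0$ are linear in the available codes and in $ux$, $u\sigma'$.

We claim that all tests are decided with a margin. The first regularity condition gives $|t_j|\ge c_0u\sigma'$. The number $t_c^\pm$ is the conjugate of $h'\pm2(\bar g+ch)$, which has modulus $\calO(\bar R)$ and is non-zero because $h'$ is a unit and $1/2\notin\Z[\beta]$. Hence $|t_c^\pm|\ge c_0/\bar R$ by \eqref{eq:norm}. By \eqref{eq:window}, both $t_c^+$ and $t_c^-$ are positive if and only if $\bar g+ch\in h'\Gamma$, and in that case the second regularity condition gives $|t_c^0|\ge uh'/38$. Altogether $|t_j|,|t'_c|\ge c_0\bar R^{-2}$. Moreover, $t'_c\ge0$ holds exactly if $\bar g+ch$ is a point of $h'\Gamma$ not exceeding $x-lh'/19$, so the procedure ends with $[g']$.

All candidate codes have entries of modulus $\calO(\bar R^2)$. Each of the boundedly many overwriting steps is therefore realized exactly by Lemma~\ref{lem:sel} with $\Omega=C\bar R^4$.
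\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
We use Lemma~\ref{lem:trans} with $\bar R=2^{b+p}R^2$, which covers all values below. With $x_1=x_2=x_3=x$, a transition changes only the resolution. If $u\sigma'$ is given and $2^{-b}\le\sigma'/\sigma\le2^b$, then $b$ transitions with the update
\[
u\sigma\leftarrow\med(u\sigma/2,\,u\sigma',\,2u\sigma)
\]
turn a state for $(x,\sigma)$ into one for $(x,\sigma')$. We call this \emph{zooming}. Note also that the labels of $(0,1)$ are constants, so a state for $(0,1)$ can be written down as an affine function of the parameters.

The network $\Phi^{\mathrm{init}}$ first works with the parameters $(1,u)$. It passes from $(0,1)$ to $(a,1)$ by one transition and zooms to $(a,2^{-p})$ by $p$ further transitions. Lemma~\ref{lem:read} gives a number $v$ with $|v-ua|\le5u2^{-p}$, and we define $\ta=v/u$. From now on the parameters are $(u,v)$, and $Z_0$ consists of three states for $(0,1)$.

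We maintain the property that $Z_k$ consists of states for $(X_{k-i}/u,S_k/u)$, $i=0,1,2$. The network $\Phi^{\mathrm{step}}$ zooms the three states in $Z_{k-1}$ to the resolution $S_k/u$. Since $|\nabla^3X_k|\le S_k$, one transition then produces a state for $(X_k/u,S_k/u)$, and discarding the oldest state gives $Z_k$. Finally, a copy of the new state is zoomed to the resolution $2^{-b}S_k/u$, and $Y_k$ is its read-out. By Lemma~\ref{lem:read}, $|Y_k-vX_k/u|\le5|v|2^{-b}S_k/u$, as claimed. One step uses $\calO(b)$ transitions and stores $\calO(1)$ numbers.
\end{proof}

\section{Accelerated method -- proof of Theorem~\ref{thm:main}}\label{sec:upper}

We consider the normalized problem and put $s=\kappa^{-1/2}$. Then $A$ has its spectrum in $[s^2,1]$ and $\|r\|\le s^2$. We fix
\[
\gamma=\frac{1-s}{1+s},\quad\Theta=4\Delta,\quad\delta=10^{-10},\quad K=\Bigl\lceil\frac2s\ln\frac{2400}\epsilon\Bigr\rceil,\quad\tau=\frac{s^2e^{-sK/2}}{\sqrt{nK}},
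\]
and note that $K=\calO(m)$. For vectors $z\ge0$, let $(\calN z)_i=\max_{j\in\pat_i}z_j$. The map $\calN$ is monotone and positively homogeneous, commutes with maxima, and satisfies $\calN z\ge z$ and $\|\calN z\|\le\sqrt\Delta\,\|z\|$. The initial resolution
\[
u=\max\Bigl\{\tau\one,\ \sup_{t\ge0}\Theta^{-t}\calN^t|r|\Bigr\}
\]
therefore has the properties
\begin{equation}\label{eq:u}
|r|\le u,\qquad\calN u\le\Theta u,\qquad\|u\|\le3s^2 .
\end{equation}

Let $\tA\in\mathcal S^{\pat}$ be a possibly non-symmetric matrix with
\begin{equation}\label{eq:At}
\|\tA-A\|\le\epsilon s^2/256 .
\end{equation}
Then $\|\tA^{-1}\|\le2s^{-2}$ and $\|\tA^{-1}r-A^{-1}r\|\le\epsilon/128$. We study Nesterov's iteration with errors $w^k$, coupled to a sequence of resolutions $S^k\in\R^n$:
\begin{equation}\label{eq:iter}
\begin{aligned}
z^k&=(I-\tA)x^k+r+w^k,\\
x^{k+1}&=(1+\gamma)z^k-\gamma z^{k-1},\\
S^{k+1}&=\max\bigl\{|\nabla^3x^{k+1}|,\ \Theta^{-1}\calN^2S^k,\ \tau\one\bigr\}
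\end{aligned}
\end{equation}
for $k\ge0$. Here $x^k=w^k=0$ and $S^k=u$ for $k\le0$, and $z^k=0$ for $k<0$. In the next two lemmas we fix $1\le k\le K$ and assume
\begin{equation}\label{eq:H}
|w^i|\le\delta\,\calN S^i\quad\text{and}\quad\|w^i\|\le\delta\,\|S^i\|\qquad\text{for all }i<k .
\end{equation}
It is essential that $\delta$ does not depend on $\kappa$.

\begin{lemma}[Convergence]\label{lem:conv}
Under \eqref{eq:H}, we have $\|S^k\|\le10^4$ and
\[
\|x^k-\tA^{-1}r\|\le1152\,e^{-sk/2}.
\]
\end{lemma}

\begin{proof}
(a) We first estimate the transfer function. Let $P(\zeta)=(1+\gamma)\zeta-\gamma\zeta^2$ and $|\zeta|\le e^{s/2}<2$, so that $|P(\zeta)|\le8$. Let $\mu\in[s^2,1]$. Since $1-\mu\le1-s^2=4\gamma/(1+\gamma)^2$, there is $\xi\in\mathbb C$ with
\[
D_\mu(\zeta):=1-(1-\mu)P(\zeta)=(1-\xi\zeta)(1-\bar\xi\zeta).
\]
Comparing coefficients and evaluating at $\zeta=1$, we find
\[
|\xi|^2=\gamma(1-\mu)\le e^{-2s-\mu},\qquad|1-\xi|^2=\mu,\qquad0\le2-\xi-\bar\xi\le2(s+\mu).
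\]
Let $f_1\le f_2\le2$ be the moduli of the two factors of $D_\mu(\zeta)$. Then
\[
f_1\ge1-e^{-(s+\mu)/2}\ge(s+\mu)/4 .
\]
The identity $1-\zeta=(1-\xi\zeta)-\zeta(1-\xi)$ and its analogue for $\bar\xi$ give
\[
|1-\zeta|\le f_1+2\sqrt\mu\le(\sqrt2+4)\sqrt{f_1},\qquad\text{so}\qquad|1-\zeta|^2\le30f_1 .
\]
The sum of the two identities gives $2|1-\zeta|\le2f_2+4(s+\mu)\le18f_2$. Consequently,
\[
|D_\mu(\zeta)|=f_1f_2\ge\max\Bigl\{\frac{s^2}{16},\ \frac{|1-\zeta|^3}{270},\ \frac{s|1-\zeta|}{36}\Bigr\}.
\]
As $A$ is symmetric, the right-hand side is a lower bound for the smallest singular value of $I-P(\zeta)(I-A)$. Replacing $A$ by $\tA$ perturbs this matrix by at most $s^2/32$, so half of the bound survives. Therefore
\[
G(\zeta)=P(\zeta)\bigl(I-P(\zeta)(I-\tA)\bigr)^{-1}
\]
is holomorphic near the disc $|\zeta|\le e^{s/2}$, has $G(1)=\tA^{-1}$, and satisfies on this disc
\begin{equation}\label{eq:G}
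|1-\zeta|^3\,\|G(\zeta)\|\le4320,\qquad s\,|1-\zeta|\,\|G(\zeta)\|\le576 .
\end{equation}

(b) Next we bound the resolutions. Set $w^i=0$ for $i\ge k$, which does not affect $x^i$ and $S^i$ for $i\le k$. By \eqref{eq:iter}, the series $X(\zeta)=\sum_ix^i\zeta^i$ and the polynomial $W(\zeta)=\sum_iw^i\zeta^i$ are related by
\begin{equation}\label{eq:X}
X(\zeta)=G(\zeta)\Bigl(W(\zeta)+\frac r{1-\zeta}\Bigr).
\end{equation}
This extends $X$ to the disc with at most a simple pole at $1$. Let $\|\cdot\|_\circ$ be the root mean square over the circle $|\zeta|=e^{s/2}$. Then $\|(1-\zeta)^{-1}\|_\circ^2=(e^s-1)^{-1}\le1/s$. Put
\[
E=\Bigl(\sum_{i=0}^ke^{si}\|S^i\|^2\Bigr)^{1/2}.
\]
Parseval's identity, \eqref{eq:H}, and \eqref{eq:G} show that $\|W\|_\circ\le\delta E$ and
\[
\Bigl(\sum_{i\ge0}e^{si}\|\nabla^3x^i\|^2\Bigr)^{1/2}=\|(1-\zeta)^3X\|_\circ\le4320\,(\delta E+s^{3/2}).
\]
For $i\ge1$ we have $\|S^i\|\le\|\nabla^3x^i\|+\frac14\|S^{i-1}\|+\tau\sqrt n$. With \eqref{eq:u} and Minkowski's inequality, this gives
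\[
E\le3s^2+4320\,(\delta E+s^{3/2})+\tfrac12E+s^2 .
\]
Hence $E\le10^4s^{3/2}$. This proves the first claim and shows $\|W\|_\circ\le s^{3/2}$.

(c) By \eqref{eq:X} and the residue theorem at the points $0$ and $1$,
\[
x^k-\tA^{-1}r=\frac1{2\pi\mathrm i}\oint_{|\zeta|=e^{s/2}}X(\zeta)\,\zeta^{-k-1}\,d\zeta .
\]
The second bound in \eqref{eq:G} and the Cauchy--Schwarz inequality bound the norm of the right-hand side by $e^{-sk/2}\cdot576s^{-1}\cdot s^{-1/2}\cdot2s^{3/2}$.
\end{proof}

Lemma~\ref{lem:conv} controls the resolutions only in norm. The multipliers also require that no single component changes abruptly. This is why \eqref{eq:iter} contains $\calN^2$: the resolution spreads through the pattern twice as fast as the iterates do.

\begin{lemma}[Slow variation]\label{lem:slow}
Under \eqref{eq:H}, we have $\Theta^{-1}S^{k-1}\le S^k\le\Theta^{13}S^{k-1}$.
\end{lemma}

\begin{proof}
The bound $S^{i-1}\le\Theta S^i$ holds for all $i$ by definition. We show by induction on $0\le i\le k$ that
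\begin{equation}\label{eq:lip}
\calN S^i\le\Theta^7S^i .
\end{equation}
For $i=0$ this follows from \eqref{eq:u}. Assume it for some $i<k$. For $j\in\{i-1,i\}$,
\[
\nabla^3z^j=(I-\tA)\nabla^3x^j+\nabla^3w^j+\alpha_jr,
\]
where $(\alpha_0,\alpha_1,\alpha_2)=(1,-2,1)$ and all other $\alpha_j$ vanish. We have $S^l\le\Theta^4S^i$ for $i-4\le l\le i$. If $\alpha_j\ne0$, this range contains $l=0$, and so $|r|\le\Theta^4S^i$. The entries of $I-\tA$ have modulus at most $2$. Using $|\nabla^3x^j|\le S^j$ and \eqref{eq:H}, we obtain $|\nabla^3z^j|\le(2\Delta+8+2)\Theta^4\calN S^i$. Thus
\[
|\nabla^3x^{i+1}|\le3(2\Delta+10)\Theta^4\calN S^i\le\Theta^6\calN S^i .
\]
By \eqref{eq:lip}, also $\Theta^{-1}\calN^2S^i\le\Theta^6\calN S^i$, and $\tau\one\le S^i$. Therefore $S^{i+1}\le\Theta^6\calN S^i$. This implies both $S^{i+1}\le\Theta^{13}S^i$ and $\calN S^{i+1}\le\Theta^6\calN^2S^i\le\Theta^7S^{i+1}$.
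\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We first build a network $\Psi(A,r,u)$ that receives $u$ as an additional input. Choose
\[
b=\lceil13\log\Theta\rceil,\qquad p=\Bigl\lceil\log\frac{1280\Delta}{\epsilon s^2}\Bigr\rceil,\qquad R=10^4/\tau .
\]
To each position $(i,j)$ of the pattern we attach a multiplier from Theorem~\ref{thm:online}, initialized with $(A_{ij},u_j)$. The resulting numbers $\ta$ form a matrix $\tA\in\mathcal S^{\pat}$ with $\|\tA-A\|\le5\Delta2^{-p}$, so \eqref{eq:At} holds.

In step $k\ge1$, the multiplier at $(i,j)$ receives $(x_j^k,S_j^k)$. Let $y_i^k$ be the sum of the outputs in row $i$, and let $y^0=0$. The network sets $z^k=x^k-y^k+r$ and evaluates the last two lines of \eqref{eq:iter} exactly. It thus performs \eqref{eq:iter} with $w^k=\tA x^k-y^k$. Its output is $x^K$.

We verify \eqref{eq:H} by induction on $k$. The case $k=1$ is trivial. If \eqref{eq:H} holds for some $k<K$, then Lemmas~\ref{lem:conv} and~\ref{lem:slow}, applied to $1,\dots,k$, show that the inputs of all multipliers satisfy \eqref{eq:stream} up to step $k$. Since $|\tA_{ij}|\le2$, Theorem~\ref{thm:online} gives
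\[
|w_i^k|\le10\cdot2^{-b}\sum_{j\in\pat_i}S_j^k .
\]
The zero-one matrix of the pattern has row sums and spectral norm at most $\Delta$, and $10\Delta2^{-b}\le2.5\,\Theta^{-12}\le\delta$. This proves \eqref{eq:H} for $k+1$. Lemma~\ref{lem:conv} now yields
\begin{equation}\label{eq:err}
\|x^K-A^{-1}r\|\le\tfrac{1152}{2400}\epsilon+\tfrac1{128}\epsilon\le\tfrac12\epsilon .
\end{equation}

(b) Computing $u$ exactly could take a depth that grows with $n$, so we truncate it. Write $u=\max\{\widehat u,u'\}$ with
\[
\widehat u=\max\Bigl\{\tau\one,\max_{0\le t\le36K}\Theta^{-t}\calN^t|r|\Bigr\},\qquad u'=\sup_{t>36K}\Theta^{-t}\calN^t|r| .
\]
Since $\sqrt\Delta/\Theta=1/(2\sqrt\Theta)$, we have $\|u'\|\le\Theta^{-18K}$. The final network is
\[
\Phi(A,r)=\med\bigl(-\Theta^{14K}\widehat u,\ \Psi(A,r,\widehat u),\ \Theta^{14K}\widehat u\bigr).
\]
We compare it with $x^K=\Psi(A,r,u)$. Lemma~\ref{lem:slow} gives $|\nabla^3x^k|\le\Theta^{13K}u$ for $k\le K$, and summing three times gives $|x^K|\le K^3\Theta^{13K}u\le\Theta^{14K}u$.

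One step of $\Psi$ passes information over a distance of at most two in the graph of the pattern. Hence the $j$th output of $\Psi$ depends on the third argument only through its components within distance $2K$ of $j$. If $\widehat u$ and $u$ agree there, then $\Phi(A,r)_j=x_j^K$. Otherwise $u_i=u'_i$ for some $i$ within this distance, and \eqref{eq:u} gives $u_j\le\Theta^{2K}(\calN^{2K}u')_j$. Both $|\Phi(A,r)_j|$ and $|x_j^K|$ are at most $\Theta^{14K}u_j$. In all cases,
\[
|\Phi(A,r)-x^K|\le2\Theta^{16K}\calN^{2K}u' .
\]
The norm of the right-hand side is at most $2\Theta^{17K}\|u'\|\le2\Theta^{-K}\le\epsilon/2$. Together with \eqref{eq:err}, this shows that $\Phi$ is an $\epsilon$-solver.

(c) It remains to count. With binary trees, the map $\calN$ and the row sums have cost $(\log\Delta,\eta)$. The vector $\widehat u$ results from $36K$ updates $z\leftarrow\max\{|r|,\Theta^{-1}\calN z\}$, starting at $|r|$, and one further maximum. The initialization of the multipliers has cost $(p,\eta)$ with $p=\calO(m\log\Delta)$. Each of the $K$ steps has cost $(\log\Delta,\eta)$. The factor $\Theta^{14K}$ is applied by $14K$ multiplications by $\Theta$. At any time, $\calO(\eta)$ numbers are stored. Thus $\Phi$ has cost $(m\log\Delta,\eta)$, which gives (i), (ii), and the bound on the fan-in. The bound on the weights follows from $2^{b+p}R\le(n\kappa/\epsilon)^C$.
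\end{proof}

\section{Variable patterns -- proof of Theorem~\ref{thm:variable}}\label{sec:variable}

We move the data by sorting and prefix sums, as is customary in parallel computing. By \cite{AKS83}, for every $N\ge2$ there is a fixed sequence of $\calO(\log N)$ rounds of disjoint compare-exchange operations that sorts any $N$ keys.

\begin{lemma}[Summation by key]\label{lem:route}
Let $N\ge2$ and $R>0$. There is a network of cost $(\log N,N)$ that receives $N$ records, each consisting of a key in $\{1,\dots,N\}$ and a value in $[-R,R]$, and returns for each record the exact sum of all values with the same key.
\end{lemma}

\begin{proof}
Append to each record its position and sort by key. The keys are integers and the records are bounded, so Lemma~\ref{lem:sel} realizes every compare-exchange operation exactly.

For $t=0,\dots,\lceil\log N\rceil-1$, add to the value at each position $q>2^t$ the value at position $q-2^t$ if the two keys agree, simultaneously for all $q$. This again uses Lemma~\ref{lem:sel}, with minus the distance of the keys as the test. After round $t$, position $q$ holds the sum of the original values in the positions $q-2^{t+1}<q'\le q$ that share its key. We thus obtain the prefix sums within each key, and likewise the suffix sums. Adding the two and subtracting the original value gives the total. Finally, sort by the original position.
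\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variable}]
Apply the construction of Section~\ref{sec:upper} to the full pattern, so that $\Delta=\max\{2,n\}$, but attach multipliers only to the $\eta$ input triples. At all other positions we take $\tA_{ij}=0$ and the product zero, which is exact. All error estimates remain valid.

The map $\calN z=(\max_jz_j)\one$ now has cost $(\log\Delta,n)$. Only two other operations involve the pattern. The first delivers $z_{j_e}$ to the $e$th multiplier, where $z$ is $u$, $x^k$, or $S^k$. It is realized by Lemma~\ref{lem:route} with the $n+\eta$ records $(j,z_j)$ and $(j_e,0)$. The second sums the outputs $Y_e$ of the multipliers by rows. It is realized with the records $(i,0)$ and $(i_e,Y_e)$.

Since $\calN^2=\calN$, we have $\widehat u=u$. The induction in part (a) of the previous proof therefore shows that all values passed to Lemma~\ref{lem:route} are bounded by an absolute constant. Each step has cost $(\log(2n),\eta)$, and the claim follows.
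\end{proof}

\section{Lower bounds -- proofs of Theorems~\ref{thm:lower1} and~\ref{thm:lower2}}\label{sec:lower}

After rescaling, we assume $\cs=1$. The first proof is a multivariate version of the usual count of affine pieces, cf.~\cite{Yar17}.

\begin{proof}[Proof of Theorem~\ref{thm:lower1}]
Take $A=\lambda\diag(t)$ with $t\in[1,2]^n$, and $r=\lambda n^{-1/2}\one$. The solution is $f(t)=n^{-1/2}(1/t_i)_i$. At most $\frakM(\Phi)$ hidden neurons are non-constant. Fixing their activation pattern, we cover $[1,2]^n$ by at most $2^{\frakM(\Phi)}$ convex polytopes on which the network is affine. If $t,t'$ lie in the same polytope, then
\[
4\epsilon\ge\bigl\|f(t)+f(t')-2f\bigl(\tfrac{t+t'}2\bigr)\bigr\|\ge\frac1n\sum_{i=1}^n\frac{(t_i-t_i')^2}{t_it_i'(t_i+t_i')}\ge\frac{\|t-t'\|^2}{16n}.
\]
Each polytope thus lies in a ball of radius $8\sqrt{\epsilon n}$, whose volume is at most $(128\pi e\epsilon)^{n/2}\le(1100\epsilon)^{n/2}$. Since the cube has volume one, the claim follows.
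\end{proof}

For the second proof we show that many layers must be wide, as in the lower bounds for synchronous Boolean circuits \cite{Har77}. The width comes from the Borsuk--Ulam theorem, as for nonlinear widths \cite{DeVHM89}: a continuous map from the unit sphere of $\R^N$ to $\R^k$ with $k<N$ takes the same value at two antipodal points. The matrices encode a sequence of orthogonal transformations, similarly to \cite{HHL09}.

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
(a) \emph{The matrices.} Let $\nu=4/\sqrt\kappa\le1/2$ and rescale to $\lambda=\nu^2/4$ and $\Lambda=4$. Let $d\ge2$ be the largest power of two with $4d\le\Delta_0$, and put
\[
q=\frac{1-\nu}{1+\nu}\ge e^{-3\nu},\qquad T=\Bigl\lfloor\frac{\ln(1/\epsilon)}{18\nu}\Bigr\rfloor,\qquad N=d^T .
\]
Then $T\ge4$, $\nu T\ge1$, and $q^{3T}\ge\sqrt\epsilon$. Moreover,
\[
\theta:=(T-2)\log d/\log F\ge c_0\,m\log\Delta_0/\log F .
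\]

The Toeplitz matrix $J=(q^{|t-t'|})_{t,t'=1}^{3T}$ has a tridiagonal inverse. Its spectrum lies in $[\nu,1/\nu]$, the range of its symbol $(1-q^2)/|1-qe^{\mathrm i\phi}|^2$. Let $H\in\R^{d\times d}$ be an orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$. On $\R^N=(\R^d)^{\otimes T}$, let $Q_t$ apply $H$ to the first $\min\{T,\max\{0,t-T\}\}$ tensor factors. Define
\[
Q=\diag(Q_1,\dots,Q_{3T}),\qquad A_0=Q\,(\nu J^{-1}\otimes I_N)\,Q^\top .
\]
The spectrum of $A_0$ lies in $[\nu^2,1]$. Since $Q_tQ_{t+1}^\top$ acts on at most one tensor factor, $A_0$ has at most $2d$ off-diagonal entries per row.

We index coordinates by $(t,j,\alpha)$ with $1\le t\le3T$, $1\le j\le d$, and $\alpha\in\{1,\dots,d\}^{T-1}$. Let $\calB$ be the space of block diagonal matrices that have an arbitrary $d\times d$ block, acting on the index $j$, for each $(t,\alpha)$ with $t>2T$, and vanish elsewhere. Its dimension is $D=dTN$. For $B\in\calB$ with $\|B\|\le1$, set
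\[
A(B)=\begin{pmatrix}A_0+B^\top B&-B^\top\\-B&I\end{pmatrix}
=\begin{pmatrix}I&-B^\top\\0&I\end{pmatrix}\begin{pmatrix}A_0&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-B&I\end{pmatrix}.
\]
The triangular factors and their inverses have norm at most $2$, so $A(B)\in\Sigma^{\lambda,\Lambda}$. All these matrices fit into one pattern with $n=6TN$, $\Delta\le4d$, and $\eta\le24D$.

(b) \emph{The right-hand sides.} Let $\chi\in\R^{3T}$ have the entry $T^{-1/2}$ in its first $T$ positions and vanish elsewhere. The vector $r_{j,\alpha}=(\lambda\,\chi\otimes e_j\otimes e_\alpha,\,0)$ has norm $\lambda$, and
\[
A(B)^{-1}r_{j,\alpha}=(x_{j,\alpha},Bx_{j,\alpha}),\qquad x_{j,\alpha}=\tfrac\nu4\,Q\,(J\chi\otimes e_j\otimes e_\alpha).
\]
For $t>2T$, the $t$th block of $x_{j,\alpha}$ equals
\begin{equation}\label{eq:spread}
\omega_t\,He_j\otimes H^{\otimes(T-1)}e_\alpha\qquad\text{with}\qquad\omega_t\ge\omega:=\tfrac\nu4\sqrt T\,q^{3T}.
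\end{equation}
Note that $\omega^2T\ge\epsilon/16>8\epsilon^2$.

Say that a neuron \emph{sees} $\alpha$ if a path of non-zero weights connects it to an input coordinate in the support of one of $r_{1,\alpha},\dots,r_{d,\alpha}$. These sets of coordinates are disjoint for the $d^{T-1}$ values of $\alpha$. A neuron in a layer $\ell\le\theta$ is connected to at most $F^\ell\le d^{T-2}$ inputs. Averaging over $\alpha$ shows:
\begin{itemize}
\item[($*$)] for any $w$ neurons in a layer $\ell\le\theta$, some $\alpha$ is seen by at most $w/d$ of them.
\end{itemize}

(c) \emph{The depth.} Suppose that $\frakL(\Phi)\le\theta$. Apply ($*$) to the $TN$ outputs that belong to the coordinates with $t>2T$ in the first half of the solution. For some $\alpha$, at least half of them take the same values on the two inputs $(A(0),\pm r_{1,\alpha})$. By \eqref{eq:spread}, the two solutions differ on these coordinates by at least $2\omega\sqrt{T/2}>2\epsilon$ in norm. This is a contradiction, and (i) follows.

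(d) \emph{A sphere of matrices.} A $d\times d$ block of rank $k$ is a product of two matrices with $2dk$ entries in total. Hence the matrices in $\calB$ of rank less than $TN/4$ form a semialgebraic set of dimension less than $D/2$. For each $B\ne0$, the linear maps $\calB\to\R^{D/2}$ that vanish at $B$ have codimension $D/2$. A generic such map therefore vanishes at no non-zero matrix of rank less than $TN/4$. Its kernel $V$ has dimension at least $D/2$.

By compactness, the $\lceil TN/4\rceil$th largest singular value is bounded below by some $\sigma_0>0$ on the unit sphere of $V$. On this sphere,
\[
\psi(B)=B\,(\sigma_0^2I+B^\top B)^{-1/2}\in\calB
\]
is odd and continuous, has spectral norm at most $1$, and has squared Frobenius norm $\|\psi(B)\|_{\mathrm F}^2\ge TN/8$. The vectors $He_j$ form an orthonormal basis, so \eqref{eq:spread} gives, for every $\alpha$,
\[
\sum_{j=1}^d\|\psi(B)x_{j,\alpha}\|^2\ge\omega^2d^{1-T}\|\psi(B)\|_{\mathrm F}^2\ge\omega^2Td/8>d\epsilon^2 .
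\]
Thus, for some $j$, the solutions for the inputs $(A(\psi(\pm B)),r_{j,\alpha})$ are more than $2\epsilon$ apart, and the two outputs of $\Phi$ must differ. The Borsuk--Ulam theorem now implies:
\begin{itemize}
\item[($**$)] if, for some $\alpha$, the $d$ vectors $\Phi(A(B),r_{j,\alpha})$ are determined by $k$ continuous real functions of $B$, then $k\ge D/2$.
\end{itemize}

(e) \emph{The size.} Let $1\le\ell\le\theta$. By (c), this is a hidden layer. Let $w\le M_\ell$ be the number of its neurons with a non-zero incoming weight; the others are constant. Choose $\alpha$ by ($*$). A neuron that does not see $\alpha$ has the same value for all $r_{j,\alpha}$, $j=1,\dots,d$. The values of the layer on these $d$ inputs, and hence the outputs, are thus determined by at most $w+d\cdot w/d=2w$ continuous functions of $B$. By ($**$), $M_\ell\ge D/4$.

The outputs are also determined by the at most $M_1$ matrix entries read by the first layer. Hence $M_1\ge D/2$ even if $\theta<1$. Altogether,
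\[
\frakM(\Phi)\ge\tfrac14D\max\{1,\lfloor\theta\rfloor\}\ge\eta\theta/192,
\]
which proves (ii).
\end{proof}

\section{Possible extensions}\label{sec:ext}

We close with three questions that the results above do not settle.

\subsubsection*{Unrestricted fan-in}
For large $\kappa$ and arbitrary fan-in, a gap remains between Theorems~\ref{thm:main} and~\ref{thm:lower1}. The proof of Theorem~\ref{thm:lower2} uses the fan-in only in ($*$), but it has no substitute for this step.

\subsubsection*{Pre-conditioning}
Lemma~\ref{lem:slow} rests on the fact that one step of the iteration is local. A multilevel pre-conditioner would lower $\kappa$ for suitable classes of stiffness matrices, but it couples all unknowns. It would be interesting to know whether it can be emulated with a constant overhead as well.

\subsubsection*{Constants and rounding}
Like the other approximation results cited here, our theorems assume exact real arithmetic inside the network. The constants, in particular the one in Lemma~\ref{lem:trans}, are large and have not been optimized. We have not studied the behavior of the construction in floating point arithmetic.

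\end{document}
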